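# Safe Learning from Any Mentor with Polylogarithmically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cannot undo its mistakes can stay safe by consulting a mentor. The existing no-regret guarantee of this kind for infinite state spaces requires the mentor to follow a policy from a known learnable class, and its query bound approaches the horizon $T$ as the dimension grows. We show that the mentor does not have to be learned at all. Suppose the unobserved hazard lies in a known class with eluder dimension $E$ and log covering number $D$. Then $\tilde O(ED/\varepsilon^2)$ queries keep the agent's cumulative hazard within a factor $1+\varepsilon$ of an *arbitrary* mentor's, up to a vanishing additive term, on adversarial states. The bound is tight up to logarithms. For classes that model each action separately, polylogarithmically many queries suffice if and only if $E$ and $D$ are polylogarithmic. For linear Markov decision processes with irreversible dynamics and no resets, we obtain a polynomial-time algorithm with regret $O(kT^{2/3})$ and $\tilde O(d^2T^{2/3})$ queries. Here $d$ is the feature dimension and $k$ is a mixing time of the mentor alone.

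## 1. Introduction

Trial and error is unavailable when a single error can be final. Plaut et al. (2026) proved that an agent can nevertheless do well in an unknown Markov decision process (MDP) without resets, provided it can ask a mentor what to do. Their agent learns to predict the mentor, and it asks for help whenever the current state is far from the states it has asked about.

That result leaves a large distance between possibility and feasibility. In $n$ dimensions, the bounds on regret and queries both scale as $T^{(2n+1)/(2n+2)}$, so they become meaningful only at horizons exponential in $n$. The mentor must be a deterministic member of a known class of finite VC or Littlestone dimension, which is a strong demand on a human. The algorithm is also computationally expensive. Plaut et al. list the dimension dependence, the known policy class and the computation among the limitations of their work.

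We address all three by giving up on predicting the mentor. Our agent has a model of what could be dangerous. It arranges to be about as safe as the mentor under every hypothesis in that model at once, and it may never find out which hypothesis is true.

### 1.1 Our Model

We keep the protocol of Plaut et al. (2026). On each step the agent sees a state and may ask which action the mentor would take. Each action carries a *hazard*, such as its probability of causing catastrophe. The agent observes neither hazards nor rewards.

The hazard function belongs to a known class. For avoiding catastrophe we assume nothing else. The states may be adversarial, and the mentor may be random, inconsistent, suboptimal or adversarial.

The difficult case is a mentor who takes small risks. A hazard of $1/T$ per step gives a constant chance of survival, while $100/T$ per step is almost certainly fatal. The agent has to match the mentor at this precision while seeing almost none of the mentor's decisions.

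### 1.2 Our Contribution

**Theorems 4, 7 and 8 (Informal).** *For a hazard class with eluder dimension $E$ and log covering number $D$, $\tilde O(ED/\varepsilon^2)$ queries suffice to survive with probability within $\varepsilon$ of any mentor's. For matching cumulative hazard, this bound is optimal in the worst case. Both parameters are necessary for every class that models the actions separately.*

We then transfer the guarantee to MDPs.

**Theorem 12 (Informal).** *In linear MDPs with arbitrary traps, a polynomial-time algorithm has sublinear regret against any mentor who forgets their starting state quickly. The exponent of $T$ does not depend on the dimension.*

| | Plaut et al. (2026) | This paper, linear case |
|---|---|---|
| Mentor | Deterministic, in a known class | No policy class |
| Structure | Local generalization in $\mathbb R^n$ | $d$ known features |
| Queries to avoid catastrophe | $T^{(2n+1)/(2n+2)}$ | $d^2\varepsilon^{-2}\,\mathrm{polylog}\,T$ |
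| MDP regret | $T^{(2n+1)/(2n+2)}$ | $kT^{2/3}$, if the mentor forgets in $k$ steps |
| MDP queries | $T^{(2n+1)/(2n+2)}$ | $d^2T^{2/3}$ |
| Computation | Enumerates a policy cover | Polynomial time |

The two sets of assumptions are incomparable: theirs restricts the mentor more, and ours restricts the hazard more. **Our main message is that the amount of supervision is governed by the complexity of the dangers. It is independent of the mentor's complexity and nearly independent of the agent's lifetime.**

## 2. Prior Work

### 2.1 Asking for Help

Plaut et al. (2025) introduced the catastrophe model that Plaut et al. (2026) extend to MDPs. They also showed that with Lipschitz hazards and an unrestricted mentor, sublinearly many queries cannot prevent catastrophe. Our results identify which hazard classes escape this impossibility with polylogarithmically many queries. Kosoy (2019) and Maillard et al. (2019) treat finite state spaces. Cohen and Hutter (2020), Cohen et al. (2022) and Ebtekar and Cohen (2026) study Bayesian agents, with safety guarantees about events that the mentor would rarely or never cause.

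### 2.2 Matching a Demonstrator Without Cloning It

The idea of matching an expert under every reward in a class is due to Abbeel and Ng (2004) and Syed and Schapire (2007). The closest algorithm to ours is that of Joshi et al. (2026). They run multiplicative weights over reward hypotheses against adaptive demonstrations, and our weights follow their design. Chakraborty and Ma (2026) study the same problem with several responses per round.

These learners see a demonstration on every round. Supplying them with $Q$ uniformly random queries leaves an error of order $T/Q$, whereas avoiding catastrophe requires an error far below one. Moulin et al. (2025) and Viano et al. (2026) dispense with a policy class in MDPs, but they learn from many trajectories and need not stay safe while learning.

### 2.3 Other Related Work

Importance-weighted queries come from label-efficient prediction (Cesa-Bianchi et al., 2005). The eluder dimension is due to Russo and Van Roy (2013), and we use the $\ell_1$ version of Liu et al. (2022). Sekhari et al. (2023) use eluder dimension to bound queries to an expert whose responses follow a known model class. Our Lemma 15 adapts the bucketing argument of Russo and Van Roy, which Wang et al. (2020) applied to sensitivity sampling. To our knowledge, the query rule and the potential argument in Section 4 are new.

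## 3. Preliminaries

### 3.1 Learning Protocol

Let $\mathcal S$ be a countable state space, $\mathcal A$ a finite action set, and $T\ge2$ a known horizon. Step $t$ has three stages.

1. An adversary who knows the past selects a state $s_t$ and a mentor action $a_t^m$.
2. The agent sees $s_t$ and selects $q_t\in\{0,1\}$. It sees $a^m_t$ only if $q_t=1$.
3. The agent selects an action $a_t$.

The number of queries is $Q=\sum_tq_t$. The notation $\tilde O$ hides factors polylogarithmic in $T$, $d$, $1/\varepsilon$ and $1/\delta$. The parameters $\varepsilon,\delta,\gamma,\beta$ always lie in $(0,1]$.

### 3.2 Objectives

A *hazard class* $\mathcal C$ is a set of functions $c:\mathcal S\times\mathcal A\to[-1,1]$. We call $c$ *valid through $n$* if $c(s_t,a)\ge0$ for all $t\le n$ and all $a$. True hazards are always valid. We allow negative values so that the agent need not know which members of $\mathcal C$ are nonnegative. Write
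$$C_n(c)=\sum_{t\le n}c(s_t,a_t),\qquad M_n(c)=\sum_{t\le n}c(s_t,a_t^m).$$

**Definition 1 (Safety).** An algorithm is *$(\varepsilon,\delta)$-safe* for $\mathcal C$ if, for every adversary and every $c\in\mathcal C$,
$$\mathbb E\Big[\max_n\big(C_n(c)-(1+\varepsilon)M_n(c)\big)\Big]\le\delta .$$
The maximum is over all $n\in\{0,\dots,T\}$ through which $c$ is valid. Let $Q^*(\mathcal C,\varepsilon,\delta)$ be the least worst-case value of $\mathbb E[Q]$ among such algorithms.

If a step is survived with probability $e^{-c}$, safety implies
$$\mathbb E[e^{-C_T}]\ge\mathbb E[e^{-M_T}]-\varepsilon-\delta,$$
because $e^{-(1+\varepsilon)M-x}\ge e^{-M}-\varepsilon-x$ for $M,x\ge0$. Hazards larger than one are handled by rescaling $c$ and $\delta$. Both catastrophe regrets of Plaut et al. (2026) have the form $\mathbb E[C_T-M_T]$, so they are at most $\varepsilon\,\mathbb E[M_T]+\delta$.

### 3.3 Two Complexity Measures

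The first measure counts how often a new danger can appear.

**Definition 2 (Eluder dimension).** State-action pairs $x_1,\dots,x_m$ form a *$\theta$-eluder sequence* if there are witnesses $c_1,\dots,c_m\in\mathcal C$ with
$$\sum_{j<i}|c_i(x_j)|\le\theta<|c_i(x_i)|\quad\text{for all }i.$$
Let $E(\mathcal C,\gamma)$ be the greatest length of such a sequence over all $\theta\ge\gamma$, or $2$ if that is larger.

The second measures ordinary online learnability. It is a relative-error form of the sequential covering number of Rakhlin et al. (2015).

**Definition 3 (Cover).** A *predictor* maps $s_1,\dots,s_t$ to a function $\hat c_t:\mathcal A\to\mathbb R$. It *tracks $c$ through $n$* if $c$ is valid through $n$ and
$$c(s_t,a)+\gamma\le\hat c_t(a)\le(1+\varepsilon)\big(c(s_t,a)+\gamma\big)\quad\text{for all }t\le n,\ a\in\mathcal A.$$
An *$N$-cover* is a probability distribution on predictors such that, on every state sequence and for every $c\in\mathcal C$ valid through $n$, the predictors tracking $c$ through $n$ have mass at least $1/N$. Let $D(\mathcal C,\varepsilon,\gamma)$ be the infimum of $1+\ln N$ over all covers.

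A finite class has $E\le\max(2,|\mathcal C|)$ and $D\le1+\ln|\mathcal C|$.

## 4. Avoiding Catastrophe with an Arbitrary Mentor

### 4.1 The Algorithm

Fix $\varepsilon,\gamma,\beta$ and an $N$-cover, and let $E=E(\mathcal C,\gamma)$. Set
$$J=\lceil\log_2(4T/\gamma)\rceil+1,\qquad\iota=\lceil\ln(8NJ/\beta)\rceil,\qquad\eta=12\iota/\varepsilon,$$
$$b=3\eta,\qquad S=19bEJ^3,\qquad K=1+6S/\iota.$$

A *hypothesis* $h$ consists of a predictor and a scale $j\in\{0,\dots,J-1\}$. It guesses that the mentor's total hazard is about $2^j\gamma$, and it assigns losses
$$\ell_t(h,a)=\frac{\eta\,\hat c_t(a)}{2^j\gamma}.$$
The prior on hypotheses is the cover times the uniform distribution on scales. All integrals are against this prior and range over *active* hypotheses, meaning those not yet retired.

> **Algorithm 1.** Every hypothesis starts with weight $W(h)=1$ and ledger $\Lambda(h)=0$. For $t=1,\dots,T$:
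>
> 1. Observe $s_t$. Retire each hypothesis whose predictor tracks no member of $\mathcal C$ through $t$.
> 2. Let $\Phi=1+\int W$, and compute the risk of each action:
> $$\rho_t(a)=\frac1\Phi\int W(h)\big(e^{\ell_t(h,a)/(1+\varepsilon)}-1\big).$$
> Let $\tilde a_t$ minimize $\rho_t$. Set $o_t=K\rho_t(\tilde a_t)$ and $p_t=o_t/(1+o_t)$.
> 3. With probability $1-p_t$, play $\tilde a_t$ and multiply each $W(h)$ by $e^{\ell_t(h,\tilde a_t)/(1+\varepsilon)}$.
> 4. Otherwise, query the mentor and play $a^m_t$. Then:
>    - Let $\bar\ell_t$ be the least integer power of two that is at least $\ell_t(h,a^m_t)$ for every active $h$.
>    - Define the *surprise* $z_t=\min(1,\bar\ell_t/p_t)$.
>    - Multiply each $W(h)$ by $\exp\big(-(1-z_t)\,\ell_t(h,a^m_t)/o_t\big)$.
>    - Add $z_t\,\ell_t(h,a^m_t)/\bar\ell_t$ to $\Lambda(h)$, and retire $h$ if $\Lambda(h)>b$.

Thus the odds of asking for help are proportional to the risk of the least risky action.

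**Theorem 4 (Main upper bound).** *Against any adversary, with probability at least $1-\beta$, Algorithm 1 makes $O(E\iota J^3/\varepsilon^2)$ queries and satisfies*
$$C_n(c)+\gamma n\le(1+5\varepsilon)\big(M_n(c)+\gamma n\big)$$
*simultaneously for all $n\le T$ and all $c\in\mathcal C$ valid through $n$.*

The proof is in Appendix A.

### 4.2 Applying the Theorem

Run the algorithm with accuracy $\varepsilon/5$ and $\gamma=\beta=\delta/(2T)$. On the success event, $C_n-(1+\varepsilon)M_n\le\delta/2$. In expectation, the failure event adds at most $\delta/2$ hazard and one query. This gives the following bound.

**Corollary 5.** *With $\gamma=\delta/(2T)$,*
$$Q^*(\mathcal C,\varepsilon,\delta)\in\tilde O\left(\frac{E(\mathcal C,\gamma)\,D(\mathcal C,\varepsilon/5,\gamma)}{\varepsilon^2}\right).$$

The inequality in Theorem 4 is preserved by convex combinations. If the hazard is an unknown mixture of $d$ known nonnegative risk factors, we can therefore take $\mathcal C$ to be those $d$ functions. The algorithm then needs $\tilde O(d/\varepsilon^2)$ queries and $\tilde O(d|\mathcal A|)$ arithmetic operations per step. General linear hazards are also tractable.

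**Theorem 6 (Linear hazards).** *Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be known, with $\|\phi\|_1\le1$, and let $\mathcal C=\{\langle w,\phi\rangle:\|w\|_\infty\le1\}$. There is an $(\varepsilon,\delta)$-safe algorithm with $\mathbb E[Q]\in\tilde O(d^2/\varepsilon^2)$. Its running time is polynomial in $d$, $|\mathcal A|$, $T$, $1/\varepsilon$, $1/\delta$ and the bit length of the features.*

The proof is in Appendix B.

### 4.3 Key Proof Idea

The weight of a hypothesis estimates how much more hazard the agent has incurred than the mentor. Safety follows if the potential $\Phi$ stays small.

An unqueried step multiplies $\Phi$ by $1+\rho_t(\tilde a_t)$. Whatever action the mentor chooses, its risk is at least $\rho_t(\tilde a_t)$. In expectation, a query therefore repays the growth from unqueried steps and leaves a surplus of about $\varepsilon/K$. This is why we need no assumption on the mentor. Since $\Phi\ge1$, the surplus cannot be collected often, and the same argument bounds the number of queries.

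Repayment fails when the mentor's action is so hazardous under some hypothesis that its importance-weighted loss is unreliable. The agent cannot foresee this, because it fixes $p_t$ before seeing the action. The surprise $z_t$ measures the failure, and we charge it to the ledgers. A large total surprise would force a long eluder sequence.

## 5. Both Complexity Measures Are Necessary

First, the product in Corollary 5 cannot be improved beyond logarithmic factors.

**Theorem 7 (Worst-case lower bound).** *Let $E_0,D_0$ be positive integers, $\varepsilon\le1/12$, $\delta<1/12$ and $T\ge E_0D_0/\varepsilon^2$. There is a class with $E(\mathcal C,\gamma)\le3E_0$ and $D(\mathcal C,\varepsilon/5,\gamma)\in O(\log E_0+D_0\log(1/\varepsilon))$ for every $\gamma$, such that*
$$Q^*(\mathcal C,\varepsilon,\delta)\in\Omega(E_0D_0/\varepsilon^2).$$

A lower bound for every class must exclude cases where the class itself reveals the safest action. We therefore let two actions have unrelated hazards. For $\mathcal F\subseteq[0,1]^{\mathcal X}$, the *separable class* $\mathcal F^2$ has states $(x_0,x_1)\in\mathcal X^2$, actions $\{0,1\}$, and hazards $c((x_0,x_1),a)=f_a(x_a)$ with $f_0,f_1\in\mathcal F$.

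**Theorem 8 (Lower bound for every separable class).** *There is a universal constant $\kappa>0$ such that, for every $\mathcal C=\mathcal F^2$,*
$$Q^*\Big(\mathcal C,\frac{\varepsilon}{64},\frac{\varepsilon\gamma}{100}\Big)\ge\kappa\min\left\{T,\ \max\left(E(\mathcal C,\gamma),\ \frac{\varepsilon^2D(\mathcal C,\varepsilon,\gamma)}{\log^3(T/(\varepsilon\gamma))}\right)\right\}-1.$$

Both theorems are proved in Appendix C. Combining Theorem 8 with Corollary 5 gives a characterization.

**Corollary 9 (Characterization).** *For a separable class, which may depend on $T$, the following are equivalent.*

1. *$Q^*(\mathcal C,\varepsilon,\delta)$ is polylogarithmic in $T$ for every constant $\varepsilon$ and inverse-polynomial $\delta$.*
2. *$E(\mathcal C,\gamma)$ and $D(\mathcal C,\varepsilon,\gamma)$ are polylogarithmic in $T$ for every constant $\varepsilon$ and inverse-polynomial $\gamma$.*

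## 6. From Safety to Sublinear Regret in MDPs

### 6.1 MDPs with a Stochastic Mentor

Now the states follow an unknown transition function $P$ from an unknown initial distribution. Rewards $r(s,a)\in[0,1]$ are unobserved. The mentor draws $a_t^m\sim\pi^m(s_t)$ from an unknown stochastic policy. As in Plaut et al. (2026), $\mathrm{Reg}$ is the mentor's expected total reward on the mentor's own trajectory, minus the agent's expected total reward.

For $\mathcal G\subseteq\mathcal S$, let $P_{\mathcal G}$ be the mentor's transition matrix restricted to $\mathcal G$. Its rows may sum to less than one.

**Definition 10.** The mentor *forgets in $k\ge1$ steps* if there are a set $\mathcal G$ and a distribution $\nu$ on $\mathcal G$ such that:

1. The mentor's own trajectory earns no reward from its first exit from $\mathcal G$ onward.
2. $\|P_{\mathcal G}^k(s,\cdot)-P_{\mathcal G}^k(s,\mathcal G)\,\nu\|_1\le T^{-2}$ for every $s\in\mathcal G$.

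Informally, after $k$ steps the mentor has either met catastrophe or lost track of where they began. If the mentor's chain has mixing time $t_{\rm mix}$ on the states it can reach, then $k\in O(t_{\rm mix}\log T)$. The definition also admits mentors who meet catastrophe with constant probability. It says nothing about other policies, so the MDP may contain any number of traps. The agent does not know $\mathcal G$, $\nu$ or $k$.

### 6.2 The Reductions

For $g:\mathcal S\to[0,1]$, write $Pg(s,a)=\mathbb E[g(s_{t+1})\mid s_t=s,a_t=a]$.

**Theorem 11 (First reduction).** *Suppose an algorithm is $(\varepsilon,1/T)$-safe for a class containing $1-r$ and every $Pg$. If the mentor forgets in $k$ steps, then $\mathrm{Reg}\in O(k+\varepsilon kT)$.*

In a *linear MDP* (Jin et al., 2020), there are known features with $\|\phi\|_2\le1$ such that $r$ and every $Pg$ have the form $\langle w,\phi\rangle$ with $\|w\|_2\le\sqrt d$. Since $1-r=P1-r$, the functions in Theorem 11, divided by $2d$, lie in the class of Theorem 6 with features $\phi/\sqrt d$. Taking $\delta=1/(2dT)$ there proves our main result for MDPs.

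**Theorem 12 (No-regret learning in irreversible linear MDPs).** *For every $\varepsilon$, there is a polynomial-time algorithm such that, in every linear MDP whose mentor forgets in $k$ steps,*
$$\mathrm{Reg}\in O(k+\varepsilon kT),\qquad\mathbb E[Q]\in\tilde O(d^2/\varepsilon^2).$$

The choice $\varepsilon=T^{-1/3}$ gives the bounds in the abstract. For fixed $t_{\rm mix}$, the choice $\varepsilon=\log^{-2}T$ gives sublinear regret with only $d^2\,\mathrm{polylog}(dT)$ queries.

Our second reduction needs neither mixing nor a model of the transitions. Let $U_t(s,a)$ be the expected reward from taking $a$ in $s$ at time $t$ and following the mentor afterward. We limit how fast this value can rise, while allowing it to fall arbitrarily.

**Theorem 13 (Second reduction).** *Let $\lambda:\mathcal S\times\mathcal A\to[0,T]$ satisfy $U_{t+1}(s',a')\le U_t(s,a)+\lambda(s,a)$ for all $t$, all $a'$, and all $s'$ that can follow $(s,a)$. Suppose $\mathbb E\sum_t\lambda(s_t,a_t)\le HT$ under every policy. On the enlarged states $(t,s_{t-1},a_{t-1},s_t)$, define the hazard of $a$ as*
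$$c=\frac{U_{t-1}(s_{t-1},a_{t-1})+\lambda(s_{t-1},a_{t-1})-U_t(s_t,a)}{2T}.$$
*Suppose the agent follows the mentor at step $1$ and is then $(\varepsilon,1/T)$-safe for a class containing $c$. Then $\mathrm{Reg}\le\varepsilon(H+1)T+2$.*

For example, $H=0$ for an optimal mentor in any deterministic MDP. If $U$ and $\lambda$ are linear in $d$ known features of $(t,s,a)$, with polynomially bounded norms, then $c$ is linear in $2d$ features and Theorem 6 applies.

Some parameter like $k$ or $H$ is unavoidable, because a mentor's success may depend on an action that they take very rarely.

**Proposition 14.** *Let $T$ be even and $1\le k\le T/8$. Every algorithm whose worst-case expected number of queries is at most $k/4$ has $\mathrm{Reg}\ge T/16$ on some two-state MDP. The mentor in this MDP forgets in $O(k\log T)$ steps, and the condition on $\lambda$ in Theorem 13 holds with $\lambda\equiv k$.*

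Appendix D contains the proofs for this section.

## 7. Conclusion

An agent can be nearly as safe as any mentor while observing only polylogarithmically many of the mentor's decisions. For separable classes, we determined exactly when this is possible. In linear MDPs, the same algorithm yields efficient no-regret learning without resets or a policy class.

Several questions remain. We have not shown that the exponent $2/3$ is optimal for linear MDPs, or that the factor $d^2$ is necessary. The general linear algorithm relies on volume estimation and is far from practical. Finally, the agent needs a hazard class that contains the truth, and it only aims to match the mentor. Improving on an imperfect mentor with the same safety guarantee is a natural next goal.

## Appendix A. Proof of the Main Upper Bound

### A.1 Proof Notation

1. Let $x_t=(s_t,a^m_t)$ and $\ell^m_t(h)=\ell_t(h,a^m_t)$.
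2. When $p_t>0$, define $\bar\ell_t$, $z_t$ and $g_t(h)=(1-z_t)\ell^m_t(h)/o_t$ whether or not a query occurs. Steps with $p_t=0$ satisfy the supermartingale inequalities below trivially.
3. Let $\Phi_t$ be the potential at the end of step $t$, so $\Phi_0=2$.
4. Let $\mathbb E_t$ condition on the past, $s_t$ and $a_t^m$. Only $q_t$ is random under $\mathbb E_t$.

Since $p_t\le o_t$, every active $h$ satisfies
$$z_t<1\ \Longrightarrow\ \ell^m_t(h)\le z_tp_t\ \text{ and }\ g_t(h)\le z_t.\tag{1}$$
We use Ville's inequality: a nonnegative supermartingale starting at $v$ ever exceeds $y$ with probability at most $v/y$.

### A.2 Proof

Lemma 15 bounds the total surprise, Lemma 16 controls the potential, and Lemma 17 relates the updates to the mentor's actual losses.

**Lemma 15.** *On every run, $\sum_tq_tz_t\le S$.*

*Proof.* Queries with $z_t\le1/T$ contribute at most $1$ in total. For each other query, choose an active hypothesis $h_t$ with $\ell^m_t(h_t)>\bar\ell_t/2$. Choose also $c_t\in\mathcal C$ that its predictor tracks through $t$, and put $\tilde c_t=c_t+\gamma$.

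Group these queries by the scale $j$ of $h_t$, the value of $\bar\ell_t$, and the power of two $\zeta\le1/2$ with $z_t\in(\zeta,2\zeta]$. Active predictors take values in $[\gamma,4]$, so all losses lie in $[2^{1-J}\eta,\,2^{J-1}\eta]$. Hence there are at most $J\cdot2J\cdot J$ groups.

Fix a group, and put $u=\eta/(2^j\gamma)$ and $\theta=\bar\ell/(4u)$. Tracking gives $u\tilde c_t(x_i)\le\ell_i^m(h_t)\le2u\tilde c_t(x_i)$ for $i\le t$. The ledger of $h_t$ is at most $b$ before step $t$. Therefore
$$\tilde c_t(x_t)>\theta,\qquad\sum_{i<t,\ i\text{ in the group}}\tilde c_t(x_i)\le\frac{b\bar\ell}{\zeta u}=\frac{4b}{\zeta}\,\theta.$$

Place the queries of the group, in time order, into $\lceil4b/\zeta\rceil$ buckets. Put $t$ into a bucket whose current members have total $\tilde c_t$ value at most $\theta$. Such a bucket exists by averaging.

If a bucket has at least three members, then $\theta\ge2\gamma$, because $\tilde c_t\ge\gamma$. Subtracting $\gamma$ shows that the bucket is a $(\theta-\gamma)$-eluder sequence with witnesses $c_t$. So every bucket has at most $E$ members.

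The group contributes at most $2\zeta E(4b/\zeta+1)\le9bE$. The total is at most $1+18bEJ^3\le S$. ∎

**Lemma 16.** *The following process is a supermartingale:*
$$\Psi_t=\Phi_t\exp\Big(\frac1{K-1}\sum_{i\le t}q_i(\varepsilon-6z_i)\Big).$$

*Proof.* Retirement only lowers $\Phi$. Drop the index $t$, and write $\rho=\rho(\tilde a)$. Without a query, $\Phi$ is multiplied by $1+\rho$. With a query, it is multiplied by at most $1-V$, where $V=\Phi^{-1}\int W(1-e^{-g})$.

Suppose $z<1$. By (1),
$$1-e^{-g}\ge g(1-g)\ge\frac{(1-z)^2\ell^m}{o}.$$
The inequality $e^y-1\le y/(1-y)$ for $y<1$ gives
$$\ell^m\ge(1+\varepsilon)(1-z)\big(e^{\ell^m/(1+\varepsilon)}-1\big).$$
Integrate, and use $\rho(a^m)\ge\rho=o/K$:
$$V\ge(1+\varepsilon)(1-z)^3\,\frac{\rho(a^m)}{o}\ge\frac{1+\varepsilon-6z}{K}.\tag{2}$$
This also holds for $z=1$, where $V=0$. Hence
$$1-V\le\Big(1-\frac1K\Big)\Big(1+\frac{6z-\varepsilon}{K-1}\Big)\le\Big(1-\frac1K\Big)e^{(6z-\varepsilon)/(K-1)}.$$
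Finally, $(1-p)\rho=p/K$, so
$$\mathbb E_t[\Psi_t/\Psi_{t-1}]\le(1-p)(1+\rho)+p(1-1/K)=1.\qquad∎$$

**Lemma 17.** *Fix $h$. With probability at least $1-2e^{-\iota}$, the following hold after every step $n$ at which $h$ is updated:*
$$\sum_{t\le n}q_tg_t(h)\le\sum_{t\le n}(1-q_t)\ell^m_t(h)+\iota,\qquad\Lambda(h)\le2\sum_{t\le n}\ell^m_t(h)+\iota.\tag{3}$$

*Proof.* Drop $t$ and $h$, and write $\ell=\ell^m$. If $z<1$, then (1) gives $(1-z)(1+\ell/p)\le1$. Since $1/p=1+1/o$, this says $(1-z)(1+\ell)\le1-g$. Thus
$$o(e^g-1)\le\frac{(1-z)\ell}{1-g}\le\frac{\ell}{1+\ell}\le1-e^{-\ell}.$$
The outer inequality also holds for $z=1$, where $g=0$. Multiplying it by $1-p$ gives
$$\mathbb E_t\big[e^{qg-(1-q)\ell}\big]=pe^g+(1-p)e^{-\ell}\le1.$$

The ledger increment $y=z\ell/\bar\ell$ is at most $\min(1,\ell/p)$. Hence $\mathbb E_t[e^{qy}]\le1+2py\le e^{2\ell}$. Apply Ville's inequality to the two resulting supermartingales, stopped when $h$ is retired. ∎

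*Proof of Theorem 4.* Call $h$ *bad* if it violates (3). The expected prior mass of bad hypotheses is at most $2e^{-\iota}\le\beta/(4NJ)$. By Markov's inequality, this mass is at most $1/(2NJ)$ with probability at least $1-\beta/2$. By Lemma 16, $\max_t\Psi_t\le4/\beta$ with probability at least $1-\beta/2$. Assume both events occur.

Since $6S/(K-1)=\iota$, Lemma 15 gives, for every $n$,
$$\ln\Phi_n+\frac{\varepsilon}{K-1}\sum_{t\le n}q_t\le\ln(4/\beta)+\iota.\tag{4}$$
Because $\Phi_T\ge1$, we obtain $Q\le12S/\varepsilon\in O(E\iota J^3/\varepsilon^2)$.

Now let $c$ be valid through $n\ge1$, and put $\bar M=(1+\varepsilon)(M_n(c)+\gamma n)\in(\gamma,4T]$. Choose $j$ with $\bar M\le2^j\gamma<2\bar M$. Consider the hypotheses of scale $j$ that track $c$ through $n$ and are not bad. They have mass at least $1/(2NJ)$.

Each of them has $\sum_{t\le n}\ell^m_t(h)\le\eta$. By (3), its ledger never exceeds $2\eta+\iota\le b$, so it is still active after step $n$. One of them therefore has $W(h)\le2NJ\Phi_n$, and (4) gives $\ln W(h)\le2\iota$. By the update rules,
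$$\ln W(h)=\frac1{1+\varepsilon}\sum_{t\le n}(1-q_t)\ell_t(h,a_t)-\sum_{t\le n}q_tg_t(h).$$
Apply (3), and add the queried steps, on which $a_t=a^m_t$:
$$\sum_{t\le n}\ell_t(h,a_t)\le(1+\varepsilon)\sum_{t\le n}\ell^m_t(h)+6\iota.$$
Multiplying by $2^j\gamma/\eta$ and using tracking gives
$$C_n(c)+\gamma n\le(1+\varepsilon)\bar M+\frac{12\iota\bar M}{\eta}=(1+2\varepsilon)\bar M\le(1+5\varepsilon)\big(M_n(c)+\gamma n\big).\qquad∎$$

## Appendix B. Proof for Linear Hazards

We implement Algorithm 1 efficiently. Theorem 6 then follows with the parameter choices of Section 4.2, after reducing $\beta$ by a constant factor.

**The cover.** Use the predictors $\hat c_t(a)=\langle w,\phi(s_t,a)\rangle+(1+\varepsilon/2)\gamma$, with $w$ uniform on $[-2,2]^d$. If $\|w-w^*\|_\infty\le\varepsilon\gamma/2$, this predictor tracks $\langle w^*,\phi\rangle$ for as long as that function is valid. We may therefore take $N=(4/(\varepsilon\gamma))^d$.

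In step 1, retire a hypothesis only when $\hat c_t(a)<\gamma$ for some $a$. This rule never retires a tracking predictor. Each active predictor takes values in $[\gamma,4]$ and equals $\gamma$ plus an affine function that has been nonnegative so far. Lemma 15 therefore holds with $E$ equal to any upper bound on the eluder dimension of these affine functions.

**The eluder dimension.** We use the determinant argument of Russo and Van Roy (2013). Write the affine functions as $\langle v,\psi\rangle$, with $\psi=(\phi,1)$ and $\|v\|_2\le B:=3\sqrt d$. For a $\theta$-eluder sequence, set
$$\Sigma_i=(\theta/B)^2I+\sum_{j<i}\psi_j\psi_j^\top.$$
The $i$th witness satisfies $v_i^\top\Sigma_iv_i\le2\theta^2$. Cauchy–Schwarz gives $\psi_i^\top\Sigma_i^{-1}\psi_i>1/2$, so each step multiplies the determinant by more than $3/2$. A sequence of length $m$ thus satisfies
$$(3/2)^m\le(1+2mB^2/\gamma^2)^{d+1}.$$
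Hence $E\in O(d\log(2d/\gamma))$, and the query bound is $\tilde O(d^2/\varepsilon^2)$.

**Computation.** For each scale, the active parameters form a polytope with $O(d+T|\mathcal A|)$ constraints, and $\ln W$ is affine in $w$. Linear programming computes $\bar\ell_t$. To compute $1+\rho_t(a)$, we need integrals of exponentials of affine functions over these polytopes.

The exponents have magnitude $O(T\eta/\gamma)$ on the active sets. We can therefore cut each polytope into polynomially many slabs, on each of which the integrand is constant up to an inverse-polynomial relative error. Dyer et al. (1991) estimate the volume of a rational polytope to relative error $\xi$, with failure probability $\beta'$, in time polynomial in its description length, $1/\xi$ and $\log(1/\beta')$.

So with total failure probability $\beta$, we obtain rational estimates satisfying
$$1+\rho_t(a)\le1+\hat\rho_t(a)\le(1+\xi)(1+\rho_t(a)),\qquad\xi=\frac1{10T}.$$
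The estimates can be rounded to a fixed polynomial number of bits, and $\bar\ell_t$ is a power of two. All coefficients therefore keep polynomial bit length.

**Effect of the estimates.** Run the algorithm with $\hat\rho_t$ in place of $\rho_t$. For the analysis, replace any failed estimate by a correct one. This changes the run with probability at most $\beta$. Lemmas 15 and 17 are unaffected.

In Lemma 16, write $\hat\rho=\min_a\hat\rho_t(a)$. An unqueried step multiplies $\Phi$ by at most $1+\hat\rho$. Also $\rho(a^m)\ge\hat\rho-\xi(1+\hat\rho)$, so the last bound in (2) falls by at most $2\xi(1+\hat\rho)/o$. Since $p/o=1/(1+K\hat\rho)$ and $K\ge2$, we get
$$\mathbb E_t[\Psi_t/\Psi_{t-1}]\le1+6\xi.$$
As $(1+6\xi)^T\le2$, the probability that $\Psi$ ever exceeds $4/\beta$ is at most $\beta$. Theorem 4 therefore holds with failure probability at most $3\beta$. If no hypothesis remains active, the agent simply stops querying. ∎

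## Appendix C. Lower Bound Proofs

Safety bounds $\mathbb E[C_n-(1+\varepsilon)M_n]$ for each fixed $n$, adversary and hazard. By averaging, the bound persists when the adversary and hazard are jointly random.

### C.1 Proof of Theorem 7

We use the orthogonal walk of Abernethy et al. (2008). States are triples $(i,j,v)$, where $i\le E_0$, $j\le D_0$, and $v$ is a unit vector in $\mathbb R^2$. Only finitely many vectors will occur. Actions are $\pm1$. An index $i^*$ and unit vectors $w_1,\dots,w_{D_0}$ specify the hazard
$$c((i,j,v),a)=\mathbf 1(i=i^*)\,\frac{2-a\langle w_j,v\rangle}{3}.$$
Nonzero hazards lie in $[1/3,1]$, so an eluder sequence contains at most three points with any given $i$. Enumerating $i^*$ and rounding each $w_j$ to accuracy $O(\varepsilon)$ gives the claimed cover.

Let $m=\lfloor1/(144\varepsilon^2)\rfloor$. The adversary spends $m$ steps on each pair $(i,j)$. Starting from $Z_0=0$, on the $l$th step it presents a unit vector $v_l\perp Z_{l-1}$. The mentor's action $y_l$ is a fresh uniform sign, and $Z_l=Z_{l-1}+y_lv_l$. Then $\|Z_m\|^2=m$, so $w_{ij}=Z_m/\sqrt m$ is a unit vector.

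Conditional on everything through the $l$th step, the mean of $\langle w_{ij},v_l\rangle$ is $\langle Z_l,v_l\rangle/\sqrt m=y_l/\sqrt m$. Under the hazard $(i,w_{i1},\dots,w_{iD_0})$, the agent's expected excess on this step is
$$\frac{1-\mathbb E[a_ly_l]}{3\sqrt m}\ge\frac{\Pr[q_l=0]}{3\sqrt m},$$
because an unqueried action is independent of $y_l$.

Suppose $\mathbb E[Q]\le E_0D_0m/2$. Then some index $i$ receives at most $D_0m/2$ expected queries. For its hazard, at time $n=E_0D_0m$, we have $M_n\le D_0m$ and
$$\mathbb E[C_n-(1+\varepsilon)M_n]\ge\frac{D_0\sqrt m}{6}-\varepsilon D_0m\ge\frac1{12}>\delta.$$
This contradicts safety. ∎

### C.2 Proof of Theorem 8

**Part 1: eluder dimension.** Take a $\theta$-eluder sequence for $\mathcal F^2$ with $\theta\ge\gamma$. At least half its members use the same action, and they yield an eluder sequence for $\mathcal F$. Distribute these points in order among 16 buckets, putting each point where its witness has the smallest current sum.

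The largest bucket holds at least $1/32$ of the original sequence. After truncation to $m\le T$, it gives points $x_1,\dots,x_{m+1}$ and witnesses $f^{(i)}$ with
$$f^{(i)}(x_i)>\theta,\qquad\sum_{j<i}f^{(i)}(x_j)\le\theta/16.$$

Present the states $(x_i,x_i)$ for $i\le m$, with a mentor who always chooses $0$. If $\mathbb E[Q]\le m/2$, there are $i$ and $a$ with $\Pr[q_i=0,\,a_i=a]\ge1/4$. Change the mentor's action at step $i$ to $1-a$. This leaves that probability unchanged.

Take $f_a=f^{(i)}$ and $f_{1-a}=f^{(m+1)}$. Then $\mathbb E[C_i]\ge\theta/4$ and $M_i\le\theta/8$, which contradicts safety. Thus $Q^*\ge m/2$.

**Part 2: a large cover forces a deep tree.** Define $\alpha$ by $(1+\alpha)^{36}=1+\varepsilon$, so $\alpha\le\varepsilon/36$. The *level* of $y\in[0,1]$ is $\lceil\log_{1+\alpha}(1+y/\gamma)\rceil$. Levels lie in $\{0,\dots,L\}$ with $L\in O(\varepsilon^{-1}\log(2/\gamma))$.

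Consider complete binary trees with a point of $\mathcal X$ at each internal node. The two outgoing edges of a node are labeled by levels differing by at least 36. A set $\mathcal V\subseteq\mathcal F$ *shatters* the tree if every root-to-leaf path lists the levels of some $f\in\mathcal V$. Let $\dim\mathcal V$ be the largest depth of a shattered tree.

When $\dim\mathcal F$ is finite, we build a cover by the method of Ben-David et al. (2009). A predictor maintains a set $\mathcal V$, initially $\mathcal F$. At a point $x$, call a level *full* if the members of $\mathcal V$ with that level at $x$ form a nonempty set of dimension $\dim\mathcal V$. Any two full levels differ by less than 36, since otherwise $\mathcal V$ would shatter a deeper tree.

The predictor outputs $\gamma(1+\alpha)^l$ for the largest full level $l$, taking $l=0$ if there is none. It also carries a fixed list of corrections, each consisting of a time and a level. At such a time it uses the listed level and restricts $\mathcal V$ to that level.

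To track $f$, it suffices to correct exactly when the level of $f$ is not full. Each correction lowers the dimension. Using one predictor for each action, we obtain
$$D(\mathcal F^2,\varepsilon,\gamma)\le1+2\dim\mathcal F\cdot\ln(1+T(L+1)).\tag{5}$$

**Part 3: a deep tree forces queries.** Color each node of a shattered tree by its pair of levels, using at most $L^2$ colors. We apply a standard Ramsey argument for trees (see Alon et al., 2019). Subtrees may skip nodes but must preserve the branching.

Sum, over all colors, the greatest depth of a complete subtree of that color. This sum is at least the depth of the tree, by induction. Indeed, if the root's two branches have different vectors of depths, their coordinatewise maximum has a larger sum than at least one of them. If the vectors agree, the root's color gains one.

So there is a monochromatic shattered tree of depth $m=\min(T,\lceil\dim\mathcal F/L^2\rceil)$. Assume $m\ge1$. Let $v=\gamma(1+\alpha)^l$, where $l$ is the higher of its two levels.

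Draw two independent uniform paths, realized by $f_0$ and $f_1$. At step $t$, present the $t$th nodes of the two paths. If exactly one path takes its low edge, the mentor chooses that action. Otherwise the mentor chooses $0$. The two edges at step $t$ are independent of everything the agent has seen.

When the levels agree, the agent's excess is at least $-\alpha v$. When they differ, its excess is nonnegative, and a wrong choice costs at least
$$\frac v{1+\alpha}-\frac v{1+\varepsilon}\ge v(\varepsilon/2-\alpha).$$
An unqueried step makes such a wrong choice with probability $1/4$. If $\mathbb E[Q]\le m/2$, then
$$\mathbb E[C_m-M_m]\ge mv\Big(\frac{\varepsilon/2-\alpha}{8}-\alpha\Big)\ge\frac{\varepsilon mv}{32}.$$
Since $M_m\le mv$ and $v\ge\gamma$, this gives $\mathbb E[C_m-(1+\varepsilon/64)M_m]\ge\varepsilon\gamma/64$, contradicting safety. Hence $Q^*\ge m/2$. Together with (5) and Part 1, this proves the theorem. ∎

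## Appendix D. MDP Proofs

### D.1 Proof Notation

1. Let $\tau$ be the first time the agent's state is outside $\mathcal G$, and let $\mu_t(s)=\Pr[s_t=s,\ t<\tau]$.
2. Let $X_n=\sum_{t\le n}\mu_t$, with $X_n=0$ for $n\le0$. We write $|\mu|$ for total mass and $\mu g$ for the integral of $g$. Let $A_n=|X_n|$.
3. Define $\mu^m_t=\mu_1P_{\mathcal G}^{t-1}$, $X^m_n$ and $A^m_n$ in the same way for the mentor's trajectory. Let $\Delta_n=A^m_n-A_n$.
4. Let $\chi(s)=1-P_{\mathcal G}(s,\mathcal G)$, and let $\bar r(s)$ be the mentor's mean reward in $s$.
5. Let $R$ be the agent's expected reward before $\tau$, and let $R^m=X^m_T\bar r$. Definition 10 gives $\mathrm{Reg}\le R^m-R$.

### D.2 Proof of Theorem 11

Assume $k\le T$ and $\varepsilon(k+1)\le1/2$, since otherwise the bound is trivial. Then $\alpha:=(1+\varepsilon)^{k+1}-1$ is at most $1$, and $\alpha\in O(\varepsilon k)$.

Let $g:\mathcal G\to[0,1]$, extended by zero. Apply safety at the random time $\min(n,\tau-1)$ to the hazards $Pg$, $P\mathbf 1_{\mathcal S\setminus\mathcal G}$ and $1-r$:
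$$X_{n+1}g-\mu_1g\le(1+\varepsilon)X_nP_{\mathcal G}\,g+1/T,\tag{6}$$
$$|\mu_1|-|\mu_{n+1}|\le(1+\varepsilon)X_n\chi+1/T,\tag{7}$$
$$A_T-R\le(1+\varepsilon)X_T(1-\bar r)+1/T.\tag{8}$$

**Comparing occupancies.** The function $P_{\mathcal G}\,g$ again takes values in $[0,1]$, so we can iterate (6) $k$ times:
$$X_ng\le(1+\varepsilon)^k\big[X^m_{\min(k,n)}g+X_{n-k}P_{\mathcal G}^kg+k/T\big].$$
Definition 10 gives $X_{n-k}P_{\mathcal G}^kg\le A_n\,\nu g+1/T$.

For the mentor, $X^m_n=X^m_{\min(k,n)}+X^m_{n-k}P_{\mathcal G}^k$. The last measure has mass at least $A^m_n-k$, so
$$X^m_ng\ge X^m_{\min(k,n)}g+(A^m_n-k)\,\nu g-1/T.$$
Combining these inequalities gives
$$X_ng\le(1+\varepsilon)^k\big[X^m_ng+(k-\Delta_n)\,\nu g+3k/T\big].\tag{9}$$

**Comparing lifetimes.** We have $\Delta_1=0$ and $\Delta_{n+1}-\Delta_n=|\mu^m_{n+1}|-|\mu_{n+1}|\le1$. Also $X^m_n\chi=|\mu_1|-|\mu^m_{n+1}|\le1$.

Whenever $\Delta_n\ge k$, the middle term of (9) is nonpositive. Taking $g=\chi$ and using (7) then gives
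$$\Delta_{n+1}-\Delta_n\le\alpha+7k/T.$$
Summing from the last time at which $\Delta_n<k$ yields $\Delta_T\le8k+1+\alpha T$.

**Comparing rewards.** Take $g=1-\bar r$ and $n=T$. The bracket in (9) equals
$$Y=A^m_T-R^m+(k-\Delta_T)\,\nu g+3k/T\le6T.$$
By (8), $R\ge A_T-(1+\alpha)Y-1$. Therefore
$$R^m-R\le\Delta_T+(k-\Delta_T)\,\nu g+6\alpha T+4\le\max(\Delta_T,k)+6\alpha T+4,$$
which is $O(k+\varepsilon kT)$. ∎

### D.3 Proof of Theorem 13

By assumption, $c\in[0,1]$ on every enlarged state that can occur. With $U_{T+1}=0$, the Bellman equation gives
$$\mathbb E\,U_t(s_t,a_t)=\mathbb E\,r(s_t,a_t)+\mathbb E\,U_{t+1}(s_{t+1},a^m_{t+1}).$$
Summing over $t$ yields the performance difference identity (Kakade and Langford, 2002):
$$\mathrm{Reg}=\sum_{t}\mathbb E\big[U_t(s_t,a^m_t)-U_t(s_t,a_t)\big]=2T\,\mathbb E[C-M].$$
Here $C$ and $M$ are the total hazards over steps $2,\dots,T$. The same Bellman equation gives
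$$2T\,\mathbb E[M]=\sum_{t<T}\mathbb E\big[r(s_t,a_t)+\lambda(s_t,a_t)\big]\le(H+1)T.$$
Safety implies $\mathbb E[C-M]\le\varepsilon\,\mathbb E[M]+1/T$, and the claim follows. ∎

### D.4 Proof of Proposition 14

The process begins in Start, which pays $1/2$ per step. Waiting stays in Start, and pressing a button moves to the absorbing state End. Consider two instances.

- In the first, End pays $0$ and the mentor always waits.
- In the second, End pays $1$. The mentor presses with probability $1/k$ on each step in Start, and waits in End.

The first mentor forgets in one step, with $\mathcal G=\{\text{Start}\}$. The second forgets in $O(k\log T)$ steps, with $\mathcal G=\mathcal S$ and $\nu$ concentrated on End. Values never rise along a transition in the first instance. In the second, they are always within $(k+1)/2$ of the remaining time. So $\lambda\equiv k$ works for both.

If the agent presses during the first $T/2$ steps of the first instance with probability at least $1/4$, its regret there is at least $T/16$.

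Otherwise, couple the two runs until a query returns "press". Such a query occurs with probability at most $\mathbb E[Q]/k\le1/4$. In the second instance, the agent therefore spends the first $T/2$ steps in Start with probability at least $1/2$. Its expected reward is at most $T-T/8$, while the mentor's is at least $T-k/2\ge T-T/16$. ∎
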